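\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\DT}{\mathrm{\Delta}t}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\tridiag}{\mathsf{tridiag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\vec}[1]{\mathbf{#1}}

\title{Attainable accuracy of conjugate gradients with one-sided multigrid and diffusion preconditioners for degenerate parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard conjugate gradients have been applied to the weakly nonsymmetric Jacobians of implicit schemes for degenerate diffusion, also with a nonsymmetric V-cycle as preconditioner. We ask which tolerances they can reach, in exact arithmetic and for the worst right-hand side. For a symmetric positive definite matrix and a nonsymmetric preconditioner with a given contraction factor, we find the exact worst-case error at every step. Its limit is positive. For the 1D Poisson matrix and the V-cycle with one Jacobi pre-smoothing step (damping $2/3$) and no post-smoothing, we give a right-hand side whose relative energy error stays above $10^{-8}$ forever. A mesh-independent stall occurs in every dimension.

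We then consider the 1D Jacobians, with $\DT$ proportional to the mesh size $h$, at a smooth profile or at a profile with a front. In the latter case $\DT/h$ is assumed small. On fine grids the V-cycle preconditioner needs at least a positive power of $1/h$ iterations to reach $10^{-8}$. With the frozen diffusion matrix as preconditioner, the attainable accuracy is $\exp(-\Theta(\DT^{-1/2}))$ for smooth profiles with nonconstant diffusivity, and $\exp(-\Theta(h/\DT))$ at a front. Without preconditioning, $O(h^{-1/2})$ iterations per digit suffice down to levels of the same form.

{\bf AMS SC: 65F10, 65N55 (65M06, 15A18)}
\end{abstract}

\section{Introduction}

Let the equation
\begin{equation}\label{eq:pde}
u_t=(D(u)u_x)_x,\qquad D\ge0,
\end{equation}
be discretized by backward Euler with step $\DT$ and by finite differences on $N$ nodes with spacing $h$. Each Newton step leads to a linear system with matrix $J_N=X_N+Y_N$. The first term is the symmetric positive definite (SPD) matrix obtained by freezing the diffusivity. The second contains $D'$ and is not symmetric.

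\citet{DSS} studied these systems for $\DT$ proportional to $h$. Their preferred solver is GMRES. Since $Y_N$ is spectrally negligible, they also ran the conjugate gradient method (CG) directly on $J_N$, in three forms: without preconditioning, preconditioned by $X_N$, and preconditioned by a V-cycle with one damped Jacobi pre-smoothing step and no post-smoothing. They observed roughly $\sqrt N$ iterations in the first case and mesh-independent counts in the other two. None of the three is covered by the theory of CG. In the third, the preconditioner is nonsymmetric even for the heat equation.

We ask how many digits these methods can deliver. As in that paper, a solver is called \emph{optimal} if, for each fixed tolerance, its iteration count is bounded independently of $N$. We work in exact arithmetic, take the worst case over right-hand sides, and measure residuals in the norm given by $X_N^{-1}$.

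The Jacobian is evaluated at a fixed profile $u$ of one of two types, defined in Section~\ref{sec:jac}. For a smooth profile with nonconstant diffusivity we put $\eps=\sqrt{\DT}$. For a profile with a front we put $\eps=\DT/h$. When $\eps$ and $h$ are small, the answers are as follows.
\begin{enumerate}
\item Plain CG reaches every tolerance $\delta\in[e^{-c/\eps},1/2]$ in $O(\sqrt N\log(1/\delta))$ steps (Theorem~\ref{th:CG}).
\item With the preconditioner $X_N$, the attainable accuracy lies between $e^{-C/\eps}$ and $e^{-c/\eps}$, and the iteration eventually diverges for almost every right-hand side. The method is optimal for smooth profiles and is not optimal at a front (Theorem~\ref{th:X}).
\item With the one-sided V-cycle the method is not optimal for either type: the tolerance $10^{-8}$ needs at least $N^c$ steps (Theorem~\ref{th:VJ}).
\end{enumerate}
The last failure is caused by the preconditioner. For the Poisson matrix, and for the heat equation on fine grids, an explicit right-hand side never reaches $10^{-8}$ (Theorem~\ref{th:V}). These statements do not contradict the experiments of \citet{DSS}, which use particular right-hand sides and tolerances. They give a further reason to prefer GMRES.

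In the literature, the closest work is that of \citet{BDK}. They found numerically that preconditioned CG (PCG) slows down dramatically when multigrid post-smoothing is switched off. Their theory explains why the \emph{flexible} variant still converges, and does not treat the standard one. Inexact, variable and nonsymmetric preconditioners are analysed by \citet{GY}, \citet{Notay}, \citet{Blaheta} and \citet{KL}, again for flexible or generalized recurrences. For nonsymmetric matrices preconditioned by their symmetric part, \citet{CG76} and \citet{Widlund} also obtain convergence by changing the recurrence. We know of no earlier proof that standard PCG with a convergent multigrid cycle stalls at a positive error.

Perturbations of the unmodified method are studied by \citet{Greenbaum}; see also \citet{MMS}. Those bounds need errors that are much smaller than the least eigenvalue, by a factor depending on the number of steps. The skew part of $J_N$ remains comparable with the least eigenvalue as $h\to0$. Later work on diffusion preconditioners for such Jacobians \citep{BDDF} describes the asymptotic eigenvalue distribution, which does not detect the effects studied here.

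Section~\ref{sec:jac} collects the estimates on the Jacobian. Section~\ref{sec:gen} analyses the CG recurrence without symmetry, for general matrices. Section~\ref{sec:alg} treats the three solvers, Section~\ref{sec:dD} extends the multigrid result to several dimensions, and the last section lists what remains open.

\section{The linear systems in one dimension}\label{sec:jac}

\subsection{Finite difference Jacobian}

Let $x_j=a+jh$ with $h=(b-a)/(N+1)$, and let $\nu=\DT/h$ be independent of $N$. We assume that $D\ge0$ has a Lipschitz derivative, and that $u$ is continuous on $[a,b]$ and piecewise $C^{1,1}$ with finitely many corners. Set
\[
\phi=D\circ u,\quad u_j=u(x_j),\quad D'_j=D'(u_j),\quad D_{j+1/2}=\tfrac12\big(\phi(x_j)+\phi(x_{j+1})\big).
\]
Vectors in $\R^N$ are extended by zero at $j=0,N+1$, and $\nabla y_j=y_{j+1}-y_j$. After summation by parts, the two terms of the Jacobian in \citet{DSS} are given by
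\begin{align}
\vec y^\tr X_N\vec z&=\vec y^\tr\vec z+\frac\nu h\sum_{j=0}^N D_{j+1/2}\nabla y_j\nabla z_j,\label{eq:X}\\
\vec y^\tr Y_N\vec z&=\frac\nu2\sum_{j=0}^N\frac{u_{j+1}-u_j}{h}\,(D'_jz_j+D'_{j+1}z_{j+1})\nabla y_j.\label{eq:Y}
\end{align}
We consider two types of profile.
\begin{itemize}
\item[(S)] \emph{Smooth}: $u\in C^{1,1}[a,b]$, $\phi$ is not constant, and $\phi'^2\le C\phi$. We put $\eps=\sqrt{\DT}$.
\item[(F)] \emph{With a front}: at some point $x_*$ the function $\phi$ vanishes and has a nonzero one-sided derivative. We put $\eps=\nu$.
\end{itemize}
Type (S) allows degeneracy. By Taylor's formula, its last condition holds whenever $\phi$ has a nonnegative extension to $\R$ with Lipschitz derivative. The Barenblatt profile for $D(u)=2u$, used in the CG tests of \citet{DSS}, is of type (F).

The positive constants $c,C$ and the smallness thresholds for $\eps$ and $h$ depend on $D$ and $u$. In case (S), and in Subsection~\ref{ssec:V}, they may also depend on $\nu$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\vec y\|_M^2=\vec y^\tr M\vec y$. The subscript $N$ is often dropped.

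\subsection{Spectral analysis}

Let $Z$ and $K$ be the symmetric and skew parts of $Y$. Put $\hat Y=X^{-1/2}YX^{-1/2}$, and define $\hat Z$ and $\hat K$ in the same way.

\begin{lemma}\label{lem:size}
Under (S) or (F), for small $h$,
\begin{equation}\label{eq:Ydiv}
|\vec y^\tr Y\vec z|\le C\nu\|\nabla\vec y\|\,\|\vec z\|,
\end{equation}
and $\|Z\|_F+\|X^{-1/2}K\|+\|\hat Y\|\le C\eps$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:Ydiv} follows from \eqref{eq:Y}. Since $X\ge I$, it gives $\|X^{-1/2}Y\|\le C\eps$ in case (F). In case (S), for $i=j,j+1$ we have
\[
|D'_i(u_{j+1}-u_j)/h|=|\phi'(x_i)|+O(h)\le C\big(D_{j+1/2}^{1/2}+h\big).
\]
Comparing \eqref{eq:Y} with \eqref{eq:X} gives $|\vec y^\tr Y\vec z|\le C(\sqrt{\nu h}+\nu h)\|\vec y\|_X\|\vec z\|$. So again $\|X^{-1/2}Y\|\le C\eps$.

The tridiagonal matrix $Z$ has entries
\[
Z_{jj}=-\frac{\nu}{2h}D'_j(u_{j-1}-2u_j+u_{j+1}),\qquad
Z_{j,j+1}=-\frac{\nu}{4h}(D'_{j+1}-D'_j)(u_{j+1}-u_j).
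\]
They are $O(\nu h)$, except for boundedly many entries next to the corners, which are $O(\nu)$. Hence $\|Z\|_F^2\le C\nu^2h$ in case (S) and $\|Z\|_F^2\le C\nu^2$ in case (F). The other bounds follow from $K=Y-Z$ and $X\ge I$.
\end{proof}

\begin{proposition}\label{prop:nonreal}
Under (S) or (F), for small $\eps$ and $h$, the matrix $\hat Y$ has an eigenvalue $\lambda$ with $\im\lambda\ge c\eps$.
\end{proposition}
\begin{proof}
Fix an integer $n$. We first find $n$ mutually $X$-orthogonal vectors $\vec z$, each with a partner $\vec y$, such that
\begin{equation}\label{eq:test}
|\vec y^\tr K\vec z|\ge c\eps\|\vec y\|_X\|\vec z\|_X>0 .
\end{equation}
Here $c$ does not depend on $n$, while $\eps$ and $h$ are small in terms of $n$. On cells without corners, $K_{j,j+1}=-\frac\nu2(\phi'(x_j+h/2)+O(h))$.

In case (F), take for $\vec z$ and $\vec y$ the coordinate vectors of two neighbouring nodes. Use $n$ disjoint consecutive pairs, within distance $(2n+2)h$ of $x_*$, on the side where the derivative is nonzero. The vectors $\vec z$ are two nodes apart, hence $X$-orthogonal. All squared $X$-norms are at most $1+Cn\nu\le2$, and \eqref{eq:test} follows.

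In case (S), fix an interval where $|\phi'|\ge c$ and a nonzero $f\in C_c^\infty(0,1)$. For $\xi$ in that interval put $z_j=f((x_j-\xi)/\eps)$ and $y_j=f'((x_j-\xi)/\eps)$. Both squared $X$-norms are $O(\eps/h)$, and $\|\vec y\|^2\ge c\eps/h$. On the $O(\eps/h)$ nodes involved,
\[
(K\vec z)_j=-\eps\phi'(\xi)y_j+O(\eps^2).
\]
This gives \eqref{eq:test}. For small $\eps$ there are $n$ values of $\xi$ with separated supports.

We now use an argument of \citet{Kahan}. Let $Q^*\hat YQ=\Lambda+U$ be a Schur form, with $\Lambda$ diagonal and $U$ strictly upper triangular. Then
\[
Q^*\hat KQ=\mathrm i\im\Lambda+\tfrac12(U-U^*),\qquad
\|\tfrac12(U-U^*)\|_F=\|\tfrac12(U+U^*)\|_F\le\|\hat Z\|_F\le C\eps .
\]
Let $V$ have the $n$ orthonormal columns $X^{1/2}\vec z/\|\vec z\|_X$. By \eqref{eq:test},
\[
c\eps\sqrt n\le\|\hat KV\|_F\le\sqrt n\,\|\im\Lambda\|+C\eps .
\]
Choose $n\ge(2C/c)^2$, and recall that the eigenvalues occur in conjugate pairs.
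\end{proof}

\section{Conjugate gradients without symmetry}\label{sec:gen}

By PCG we always mean the standard recurrence of \citet{HS}. For a matrix $A$ and an approximate inverse $B$, it starts from $\vec p_0=B\vec r_0$ and reads
\[
\rho_k=\vec r_k^\tr B\vec r_k,\qquad
\vec p_k=B\vec r_k+\frac{\rho_k}{\rho_{k-1}}\vec p_{k-1},\qquad
\vec r_{k+1}=\vec r_k-\frac{\rho_k}{\vec p_k^\tr A\vec p_k}A\vec p_k .
\]
The initial guess is zero, so $\vec r_0\neq0$ is the right-hand side. The scaling $\vec q_k=\vec p_k/\rho_k$, familiar from nonlinear CG \citep{Zoutendijk}, turns the recurrence into
\begin{equation}\label{eq:map}
\vec q_k=\vec q_{k-1}+\frac{B\vec r_k}{\vec r_k^\tr B\vec r_k},\qquad
\vec r_{k+1}=\vec r_k-\frac{A\vec q_k}{\vec q_k^\tr A\vec q_k},\qquad \vec q_{-1}=0 .
\end{equation}
By induction, and without any symmetry,
\begin{equation}\label{eq:orth}
\vec q_{k-1}^\tr\vec r_k=0,\qquad \vec q_k^\tr\vec r_k=1 .
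\end{equation}
In this section $A$ and $B$ have positive definite symmetric parts. The iteration is then defined until a residual vanishes, after which we set all residuals to zero.

For SPD $M$, the recurrence is invariant under
\begin{equation}\label{eq:congr}
(A,B,\vec r,\vec q)\mapsto(M^{-1/2}AM^{-1/2},\,M^{1/2}BM^{1/2},\,M^{-1/2}\vec r,\,M^{1/2}\vec q).
\end{equation}
When one of the two matrices is symmetric, we may therefore assume one of the following.
\begin{itemize}
\item[(P)] \emph{Nonsymmetric preconditioner}: $A=I$. We write $G=B$ and $\vec x_k=\vec r_k$.
\item[(M)] \emph{Nonsymmetric matrix}: $B=I$. We write $G=A$ and $\vec x_k=\vec q_k$.
\end{itemize}
In case (P), $\|\vec r_k\|$ is the energy norm of the error of the original system, and $G$ represents $BA$ in the energy inner product.

\subsection{The exact worst case}

Let $\mu(G)=\max_{\vec x\ne0}\tan\angle(\vec x,G\vec x)$, and define
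\[
\Phi_k(\mu)=\prod_{j=1}^k\frac{j\mu}{\sqrt{1+j^2\mu^2}},\qquad
\Psi_k(\mu)=\sqrt{1+k^2\mu^2}\;\Phi_k(\mu).
\]
By Euler's product for $\sinh$,
\begin{equation}\label{eq:euler}
e^{-\pi/(2\mu)}\le\Phi_\infty(\mu)=\Big(\frac{\pi/\mu}{\sinh(\pi/\mu)}\Big)^{1/2}\le\Psi_k(\mu)\le k!\,\mu^k .
\end{equation}
Our basic variable is $t_k=\|\vec q_{k-1}\|\,\|\vec r_k\|$, the tangent of an angle between a search direction and a residual. \citet{Powell} used this angle to explain the jamming of the Fletcher--Reeves method.

\begin{theorem}\label{th:worst}
Let $\mu(G)\le\mu$. Up to termination, $|t_{k+1}-t_k|\le\mu$ and
\begin{equation}\label{eq:prod}
\frac{\|\vec r_k\|}{\|\vec r_0\|}=\prod_{j=1}^k\frac{t_j}{\sqrt{1+t_j^2}}\times
\begin{cases}1&\text{in case (P)},\\ \sqrt{1+t_k^2}&\text{in case (M)}.\end{cases}
\end{equation}
This ratio is at most $\Phi_k(\mu)$ in case (P) and at most $\Psi_k(\mu)$ in case (M). Equality holds for all $k$ and $\vec r_0$ when $G=I+\mu R$, where $R$ is a rotation of $\R^2$ by a right angle.
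\end{theorem}
\begin{proof}
In case (P), the splitting $\vec r_k=\vec r_{k+1}+\vec q_k/\|\vec q_k\|^2$ is orthogonal. Hence $\|\vec q_k\|^2\|\vec r_k\|^2=1+t_{k+1}^2$, which gives \eqref{eq:prod}. By \eqref{eq:orth}, the components of $\vec q_k$ and $\vec q_{k-1}$ orthogonal to $\vec r_k$ have lengths $t_{k+1}/\|\vec r_k\|$ and $t_k/\|\vec r_k\|$. By \eqref{eq:map}, their difference has length at most $\mu/\|\vec r_k\|$.

In case (M), the splitting $\vec q_k=\vec q_{k-1}+\vec r_k/\|\vec r_k\|^2$ is orthogonal. Hence $\|\vec q_k\|^2\|\vec r_k\|^2=1+t_k^2$ and $\|\vec q_{k-1}\|/\|\vec q_k\|=t_k/\sqrt{1+t_k^2}$, which give \eqref{eq:prod}. The components of $\vec r_{k+1}$ and $\vec r_k$ orthogonal to $\vec q_k$ have lengths $t_{k+1}/\|\vec q_k\|$ and $t_k/\|\vec q_k\|$. Their difference has length at most $\mu/\|\vec q_k\|$.

In both cases $t_0=0$, so $t_k\le k\mu$ and the bounds follow.

In the plane we may give $t_k$ a sign, by setting $t_k=\vec q_{k-1}^\tr R\vec r_k$. Then \eqref{eq:map} yields, in both cases,
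\begin{equation}\label{eq:signed}
t_{k+1}=t_k+\frac{(R\vec x_k)^\tr G\vec x_k}{\vec x_k^\tr G\vec x_k}.
\end{equation}
For $G=I+\mu R$ this gives $t_k=k\mu$.
\end{proof}

\begin{remark}
Let $A$ be SPD and $\|I-BA\|_A\le\varrho$ with $0<\varrho<1$. Then Theorem~\ref{th:worst} applies with $\mu=\varrho/\sqrt{1-\varrho^2}$. The matrix $(I+\mu R)/(1+\mu^2)$ is at distance $\varrho$ from $I$, and scaling $B$ does not change the residuals. Thus $\Phi_k(\mu)$ is the exact worst-case relative error for this class, and its limit is positive. Under the same assumption, flexible PCG has relative error at most $\varrho^k$ \citep[see][]{BDK}.
\end{remark}

\subsection{Stalling and divergence}

The extremal matrix above has non-real eigenvalues. The multigrid blocks that we shall use have real ones, and for them the increments in \eqref{eq:signed} change sign. The next lemma deals with this.

\begin{lemma}\label{lem:plane}
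In case (P), let $G=H+\gamma R$ act on $\R^2$, with $H$ SPD and $R$ oriented so that $\gamma>0$. Put $g=\gamma/\|H\|$. Suppose that the signed quantity $t_1$ is at least $g$, as happens when $\vec r_0$ is an eigenvector of $H$. Then the iteration does not terminate, and
\[
t_k\ge\max\{2g,\;kg-\mu(G)/2\}\qquad(k\ge2).
\]
In particular $\|\vec r_k\|$ decreases to a positive limit.
\end{lemma}
\begin{proof}
Let $\vec e_k=\vec r_k/\|\vec r_k\|$, $a_k=\vec e_k^\tr H\vec e_k$ and $b_k=(R\vec e_k)^\tr H\vec e_k$. Equation \eqref{eq:signed} reads
\begin{equation}\label{eq:inc}
a_k(t_{k+1}-t_k)=b_k+\gamma .
\end{equation}
For an eigenvector of $H$ it gives $t_1=\gamma/a_0\ge g$.

Let $k\ge1$ and $\vec r_k\ne0$, and write $\vec e_k=\cos\vartheta\,\vec e_{k-1}+\sin\vartheta\,R\vec e_{k-1}$. This vector is orthogonal to
\[
\|\vec r_{k-1}\|\,\vec q_{k-1}=\vec e_{k-1}+t_kR\vec e_{k-1},
\]
so $\cos\vartheta=-t_k\sin\vartheta$ and $\sin\vartheta\ne0$. Since $H$ is symmetric,
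\[
a_{k-1}\cos\vartheta+b_{k-1}\sin\vartheta=\vec e_k^\tr H\vec e_{k-1}=a_k\cos\vartheta-b_k\sin\vartheta .
\]
Thus $b_{k-1}+b_k=t_k(a_{k-1}-a_k)$. Adding \eqref{eq:inc} for $k-1$ and for $k$, we obtain the identity
\begin{equation}\label{eq:twostep}
a_kt_{k+1}=a_{k-1}t_{k-1}+2\gamma .
\end{equation}
By induction $t_{k+1}\ge2g$ for all $k\ge1$, so no residual vanishes.

Put $s_k=t_1+\dots+t_k$ and $s_0=0$. Multiplying \eqref{eq:twostep} by $t_k$ and summing gives $a_kt_kt_{k+1}=2\gamma s_k$. Hence $t_kt_{k+1}\ge2gs_k$, and
\[
s_{k+1}\ge s_{k-1}+t_k+\frac{2gs_{k-1}}{t_k}+2g\ge\big(\sqrt{s_{k-1}}+\sqrt{2g}\big)^2 .
\]
Since $s_1\ge g$, it follows that $s_k\ge gk^2/2$ for all $k$. Therefore
\[
(t_k+\mu(G)/2)^2\ge t_k(t_k+\mu(G))\ge t_kt_{k+1}\ge g^2k^2 .
\]
The last assertion follows from \eqref{eq:prod}.
\end{proof}

\begin{theorem}\label{th:stall}
Let $A$ be SPD, and let $B$ be nonsymmetric with positive definite symmetric part. Then for some right-hand side the energy error of PCG decreases to a positive limit.
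\end{theorem}
\begin{proof}
By Lemma~\ref{lem:plane}, it suffices to find an invariant plane on which $G$ is nonsymmetric. A non-real eigenvalue, or a real Jordan chain of length two, provides one. Otherwise $G$ is diagonalizable over $\R$. Being nonsymmetric, it then has two non-orthogonal eigenvectors with distinct eigenvalues, and these span the required plane.
\end{proof}

A non-real eigenvalue makes the failure generic. The proof is a version of the Christoffel--Darboux identity.

\begin{proposition}\label{prop:ae}
Let $\vec y^\tr G=\lambda\vec y^\tr$ with $\im\lambda>0$ and $\vec y^\tr\vec r_0\ne0$. Then $\|\vec r_k\|$ has a positive limit in case (P), and tends to infinity in case (M).
\end{proposition}
\begin{proof}
Take $\|\vec y\|=1$ and put $W_k=\im\big(\overline{\vec y^\tr\vec r_k}\;\vec y^\tr\vec q_{k-1}\big)$. From \eqref{eq:map},
\[
W_{k+1}-W_k=\im\lambda\,\frac{|\vec y^\tr\vec x_k|^2}{\vec x_k^\tr G\vec x_k}.
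\]
So $W_k\ge W_1>0$, and hence $t_k>0$, for $k\ge1$. In case (P), the value of $W_{k+1}$ is unchanged when $\vec r_{k+1}$ is replaced by $\vec r_k$. Thus in both cases $W_{k+1}\le|\vec y^\tr\vec x_k|\,(1+t_{k+1}^2)^{1/2}/\|\vec x_k\|$. It follows that
\[
\frac1{1+t_{k+1}^2}\le\frac{\|G\|}{\im\lambda}\,\frac{W_{k+1}-W_k}{W_{k+1}^2}.
\]
The right side is summable. So $t_k\to\infty$, and the product in \eqref{eq:prod} has a positive limit.
\end{proof}

\subsection{Ill-conditioned matrices}

Theorem~\ref{th:worst} says little when $\mu(G)$ is large. In case (M), the rate of symmetric CG nevertheless survives for a number of digits inversely proportional to a weighted norm of the skew part.

\begin{proposition}\label{prop:sqrt}
Let $B=I$ and $A=S+K$, with $S$ SPD of condition number $\kappa$ and $K$ skew. Put $\theta=\|S^{-1/2}K\|/\sqrt{\lambda_{\min}(S)}$. If $p\ge1$ is an integer and $17p\theta\le1$, then $\|\vec r_k\|_{S^{-1}}\le2^{-p}\|\vec r_0\|_{S^{-1}}$ for some $k\le17p\sqrt\kappa$.
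\end{proposition}
\begin{proof}
Scale $A$ so that $I\le S\le\kappa I$. Put $a_k=\|\vec r_k\|_{S^{-1}}^2$, $c_k=\|\vec q_k\|^2$ and $\sigma_k=\|\vec q_k\|_S^2$. Split the residual update as
\[
\tilde{\vec r}_{k+1}=\vec r_k-S\vec q_k/\sigma_k,\qquad
\vec r_{k+1}=\tilde{\vec r}_{k+1}-K\vec q_k/\sigma_k .
\]
By \eqref{eq:orth}, $c_k=c_{k-1}+1/\rho_k$ and $\|\tilde{\vec r}_{k+1}\|_{S^{-1}}^2=a_k-1/\sigma_k$. Define
\[
\mathcal I(\vec q,\vec r)=\|\vec q\|^2\|\vec r\|_{S^{-1}}^2-\vec q^\tr S^{-1}\vec r,\qquad
\mathcal J_\pm(\vec q,\vec r)=\|\vec q\|_S^2\|\vec r\|^2\pm\vec q^\tr S\vec r .
\]
Direct substitution gives
\begin{align*}
\mathcal I(\vec q_{k-1},\vec r_k)&=\mathcal I(\vec q_k,\vec r_k)=\mathcal I(\vec q_k,\tilde{\vec r}_{k+1}),\\
\mathcal J_+(\vec q_{k-1},\vec r_k)&=\mathcal J_-(\vec q_k,\vec r_k)=\mathcal J_+(\vec q_k,\tilde{\vec r}_{k+1}).
\end{align*}
These quantities vanish initially and are changed only by the term $K\vec q_k/\sigma_k$. For $\vec q\ne0$, complete the squares:
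\begin{align*}
\mathcal I+\frac14&=\Big\|\|\vec q\|\vec r-\frac{\vec q}{2\|\vec q\|}\Big\|_{S^{-1}}^2+\frac14\Big(1-\frac{\|\vec q\|_{S^{-1}}^2}{\|\vec q\|^2}\Big),\\
\mathcal J_\pm+\frac\kappa4&=\Big\|\|\vec q\|_S\,\vec r\pm\frac{S\vec q}{2\|\vec q\|_S}\Big\|^2+\frac14\Big(\kappa-\frac{\|S\vec q\|^2}{\|\vec q\|_S^2}\Big).
\end{align*}
The last terms are nonnegative and do not depend on $\vec r$. Moreover $\|K\vec q\|_{S^{-1}}\le\theta\|\vec q\|$ and, since $K$ is skew, $\|K\vec q\|\le\theta\|\vec q\|_S$. So in step $k$ the square roots of the left sides grow by at most $\theta c_k/\sigma_k$ and $\theta$, respectively. By the triangle inequality,
\begin{equation}\label{eq:inv}
\sqrt{a_kc_k}\le1+\theta\sum_{j<k}\frac{c_j}{\sigma_j},\qquad
\sqrt{\rho_k\sigma_k}\le\sqrt\kappa+k\theta .
\end{equation}

Let $m=\lceil16\sqrt\kappa\rceil\le17\sqrt\kappa$, and suppose that $a_k>4^{-p}a_0$ for all $k\le pm$. In this range $\rho_k\sigma_k\le4\kappa$. We show by induction that also $a_kc_k\le4$. Put $\xi_j=1/(a_j\sigma_j)\in(0,1]$. If $a_jc_j\le4$ for all $j<k$, then for these $j$
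\begin{equation}\label{eq:decr}
\sqrt{a_{j+1}/a_j}\le\sqrt{1-\xi_j}+2\theta\xi_j\le1-\xi_j/4 .
\end{equation}
Hence $\sum_{j<k}\xi_j\le4p\log2\le3p$. Since $c_j/\sigma_j\le4\xi_j$, \eqref{eq:inv} gives $\sqrt{a_kc_k}\le1+12p\theta\le2$.

By \eqref{eq:decr}, $1/\sigma_j\le4(a_j-a_{j+1})$. For $i+m\le pm$, the Cauchy--Schwarz inequality gives
\[
\frac{m^2}{4\kappa}\le\sum_{j=i}^{i+m-1}\frac1{\sigma_j}\;\sum_{j=i}^{i+m-1}\frac1{\rho_j}\le4a_i\,c_{i+m}\le\frac{16a_i}{a_{i+m}} .
\]
So $a_{i+m}\le a_i/4$. It follows that $a_{pm}\le4^{-p}a_0$, a contradiction.
\end{proof}

\begin{remark}
For $K=0$, the relations $\mathcal I=\mathcal J_\pm=0$ are forms of classical CG identities \citep{HS}. The argument by blocks of $O(\sqrt\kappa)$ steps is in the spirit of \citet{NY}. By \eqref{eq:euler}, the matrix $I+\theta R$ shows that the restriction $p=O(1/\theta)$ is necessary.
\end{remark}

\section{Algorithms for the Jacobian systems}\label{sec:alg}

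In this section ``reaching $\delta$'' means that $\|\vec r_k\|_{X^{-1}}\le\delta\|\vec r_0\|_{X^{-1}}$. By Lemma~\ref{lem:size} we may assume that $\|Z\|\le1/2$ and $\|\hat Y\|\le1/2$. The residual norm is then within a factor two of the $X$-norm of the error.

\subsection{CG}

\begin{theorem}\label{th:CG}
Under (S) or (F), for small $\eps$ and $h$ and for every right-hand side, CG applied to $J_N$ reaches any $\delta\in[e^{-c/\eps},1/2]$ within $C\sqrt N\log(1/\delta)$ steps.
\end{theorem}
\begin{proof}
The symmetric part $S=X+Z$ satisfies $X/2\le S\le2X$. Hence $\kappa\le CN$, and $\theta\le C\eps$ by Lemma~\ref{lem:size}. Apply Proposition~\ref{prop:sqrt} with $p=\lceil\log_2(2/\delta)\rceil$.
\end{proof}

\subsection{PCG with the diffusion matrix as preconditioner}

\begin{theorem}\label{th:X}
Assume (S) or (F), let $\eps$ and $h$ be small, and apply PCG with $A=J_N$ and $B=X_N^{-1}$.
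\begin{enumerate}
\item[(a)] For every right-hand side and all $k$, we have $\|\vec r_k\|_{X^{-1}}\le\Psi_k(C\eps)\|\vec r_0\|_{X^{-1}}$. For some right-hand side and all $k$, we have $\|\vec r_k\|_{X^{-1}}\ge\Psi_k(c\eps)\|\vec r_0\|_{X^{-1}}$.
\item[(b)] The attainable accuracy satisfies
\[
e^{-C/\eps}\le\sup_{\vec r_0\ne0}\,\inf_k\frac{\|\vec r_k\|_{X^{-1}}}{\|\vec r_0\|_{X^{-1}}}\le e^{-c/\eps}.
\]
\item[(c)] For all right-hand sides outside a proper subspace, $\|\vec r_k\|\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Taking $M=X$ in \eqref{eq:congr} puts us in case (M) with $G=I+\hat Y$. Lemma~\ref{lem:size} gives $\mu(G)\le C\eps$, and Theorem~\ref{th:worst} gives the upper bound in (a).

Take $\vec r_0$ in the real invariant plane of the eigenvalue $\lambda$ of Proposition~\ref{prop:nonreal}. On that plane write $\hat Y=\alpha I+H_0+\gamma R$, where $H_0$ is symmetric and traceless and $\gamma>0$. Then $(\im\lambda)^2=\gamma^2-\|H_0\|^2$. For unit $\vec x$, the number $(R\vec x)^\tr G\vec x=(R\vec x)^\tr\hat Y\vec x$ ranges over $[\gamma-\|H_0\|,\gamma+\|H_0\|]$. Its maximum is at most $\|\hat Y\|\le C\eps$. So its minimum is at least $(\im\lambda)^2/(C\eps)\ge c\eps$. By \eqref{eq:signed}, $t_k\ge ck\eps$, and \eqref{eq:prod} gives the lower bound in (a).

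Part (b) follows from (a) and \eqref{eq:euler}, because $k!\mu^k\le e^{-k}$ for $k=\lfloor1/(e\mu)\rfloor$. Part (c) follows from Propositions~\ref{prop:nonreal} and~\ref{prop:ae}.
\end{proof}

\begin{remark}
For a smooth profile the method is optimal, and it delivers a number of digits of order $\sqrt N$. At a front the number of digits is of order $h/\DT$ on every fine grid, so the method is not optimal.
\end{remark}

\subsection{PCG with multigrid as preconditioner}\label{ssec:V}

Let $N+1=2^{L+1}$ with $L\ge2$. Let $P_\ell$ be linear interpolation from the grid of spacing $2^\ell h$ to the finest grid, for $\ell=0,\dots,L$. The Galerkin V-cycle for $A$, with one Jacobi pre-smoothing step and no post-smoothing, is the matrix $B$ defined by
\begin{equation}\label{eq:cycle}
I-BA=(I-Q_L)\cdots(I-Q_0),\qquad
Q_\ell=\omega_\ell P_\ell\,\diag(P_\ell^\tr AP_\ell)^{-1}P_\ell^\tr A .
\end{equation}
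As in \citet{DSS}, we take $\omega_\ell=2/3$ for $\ell<L$. The coarsest grid has one node and is solved exactly, so $\omega_L=1$.

Let $T=\tridiag[-1,2,-1]$, and consider the vectors of period eight
\[
\vec v=(1,2,1,0,-1,-2,-1,0,\dots),\qquad\vec w=(1,0,1,0,-1,0,-1,0,\dots).
\]
Their span $\mathcal W$ is also spanned by $\sin(j\pi/4)$ and $\sin(3j\pi/4)$. It is one of the spaces of harmonics of multigrid Fourier analysis \citep{TOS}.

\begin{theorem}\label{th:V}
Let $A=T$, or let $A=I+\beta T$ with $\beta$ larger than an absolute constant. Apply PCG with the V-cycle \eqref{eq:cycle} to the system with right-hand side $A\vec v$. Then the relative energy error exceeds $1.1\cdot10^{-8}$ at every step, for every $L\ge2$.
\end{theorem}
\begin{proof}
Let $A=T$. We have $T\vec v=\vec v-\vec w$ and $T\vec w=3\vec w-\vec v$. The vectors $\vec v$ and $\vec w$ are $T$-orthogonal and have equal $T$-norms. The factors in \eqref{eq:cycle} act on them as follows.
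\begin{itemize}
\item $I-Q_0=I-T/3$ maps $\vec v$ to $(2\vec v+\vec w)/3$ and $\vec w$ to $\vec v/3$.
\item $I-Q_1$ fixes $\vec w$, since $P_1^\tr T\vec w=0$. It maps $\vec v=P_1(2,0,-2,0,\dots)$ to $\vec v/3$.
\item For $\ell\ge2$, $P_\ell^\tr T$ vanishes on $\mathcal W$, so $I-Q_\ell$ fixes $\mathcal W$ pointwise.
\end{itemize}
Thus $\mathcal W$ is invariant under $BA$. In the basis $(\vec v,\vec w)$ the restriction is
\begin{equation}\label{eq:block}
G_*=\frac19\begin{bmatrix}7&-1\\-3&9\end{bmatrix}.
\end{equation}
We apply Lemma~\ref{lem:plane} with $\vec r_0=(1,0)^\tr$. Here $\gamma=1/9$, and $H$ has eigenvalues $(8\pm\sqrt5)/9$. Hence
\[
g=\frac1{8+\sqrt5},\qquad t_1=\frac37>g,\qquad\mu(G_*)\le\frac{1+\sqrt5}{8-\sqrt5}<6g .
\]
So $t_2,t_3\ge2g$, and $t_k\ge(k-3)g$ for $k\ge4$. By \eqref{eq:prod} and \eqref{eq:euler}, the relative error is always at least
\[
\frac3{\sqrt{58}}\cdot\frac{4g^2}{1+4g^2}\cdot\Phi_\infty(g)>0.39\cdot0.036\cdot8.3\cdot10^{-7}>1.1\cdot10^{-8}.
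\]

Now let $A=I+\beta T$. This matrix preserves $\mathcal W$, and both $A$ and $P_1^\tr AP_1$ have constant diagonals. Also $P_1^\tr\mathcal W$ is spanned by $(2,0,-2,0,\dots)$, and $P_2^\tr\mathcal W=0$. So $\mathcal W$ is again invariant under $BA$. In the basis obtained by $A$-orthonormalizing $(\vec v,\vec w)$, the restriction does not depend on $L$ and tends to $G_*$ as $\beta\to\infty$. The strict inequalities above persist for large $\beta$.
\end{proof}

The second case of the theorem is the heat equation, for which $\beta=D\nu/h$. For a variable diffusivity we have only an almost invariant plane. The next lemma shows that its defect is amplified at most polynomially in the number of steps.

\begin{lemma}\label{lem:stab}
Let $\|A\|,\|B\|\le C_0$, and let $U\in\R^{N\times2}$ have orthonormal columns, with
\[
\|AU-U\|+\|BU-UG_*\|\le\eta .
\]
Start \eqref{eq:map} from the first column of $U$. There is $c=c(C_0)>0$ such that, for $0<\eta\le c$, the iteration is well defined and $\|\vec r_k\|>10^{-8}$ for all $k\le\eta^{-c}$.
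\end{lemma}
\begin{proof}
Let $\vec r_k^*,\vec q_k^*\in\R^2$ be the iterates for the pair $(I,G_*)$, started from $(1,0)^\tr$. By the previous proof,
\[
1.1\cdot10^{-8}\le\|\vec r_k^*\|\le1,\qquad\|\vec q_k^*\|\ge(1+t_{k+1}^2)^{1/2}\ge c(k+1).
\]
Let $\vec x^*\neq0$, and suppose that $\|\vec x-U\vec x^*\|/\|\vec x^*\|$ and $\eta$ are small. Since $G_*$ has positive definite symmetric part, $\vec x^\tr B\vec x\ge c\|\vec x^*\|^2$ and
\[
\Big\|\frac{B\vec x}{\vec x^\tr B\vec x}-\frac{UG_*\vec x^*}{\vec x^{*\tr}G_*\vec x^*}\Big\|
\le C\Big(\frac{\|\vec x-U\vec x^*\|}{\|\vec x^*\|^2}+\frac{\eta}{\|\vec x^*\|}\Big).
\]
The same holds with $(A,I)$ in place of $(B,G_*)$. Put
\[
d_k=\eta+\|\vec r_k-U\vec r_k^*\|+\frac{\|\vec q_{k-1}-U\vec q_{k-1}^*\|}{k+1}.
\]
While $d_k$ is below a small constant, the two halves of \eqref{eq:map} give in turn
\begin{align*}
\|\vec q_k-U\vec q_k^*\|&\le\|\vec q_{k-1}-U\vec q_{k-1}^*\|+Cd_k\le C(k+1)d_k,\\
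\|\vec r_{k+1}-U\vec r_{k+1}^*\|&\le\|\vec r_k-U\vec r_k^*\|+Cd_k/(k+1).
\end{align*}
Hence $d_{k+1}\le(1+C/(k+1))d_k$. Since $d_0=\eta$, we get $d_k\le C\eta(k+1)^C$. For $k\le\eta^{-c}$ with $c$ small, this stays below the required constant and below $10^{-9}$.
\end{proof}

\begin{theorem}\label{th:VJ}
Assume (S), or (F) with $\nu$ small. For all large $N=2^{L+1}-1$ there is a right-hand side for which PCG, applied to $J_N$ with the V-cycle \eqref{eq:cycle} for $J_N$, does not reach $10^{-8}$ in its first $N^c$ steps.
\end{theorem}
\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:stab} for $\hat A=I+\hat Y$ and $\hat B=X^{1/2}BX^{1/2}$.

\emph{The cycle is bounded.} Put $\Delta_\ell=\diag(P_\ell^\tr XP_\ell)$ and $V_\ell=X^{1/2}P_\ell\Delta_\ell^{-1/2}$. An SPD tridiagonal matrix is at most twice its diagonal, so $\|V_\ell\|^2\le2$. Vectors in the range of $P_\ell$ satisfy the inverse inequality $\|\nabla\vec y\|\le C2^{-\ell}\|\vec y\|$. With \eqref{eq:Ydiv} this gives $\|V_\ell^\tr\hat Y\|\le C2^{-\ell}$.

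Let $\Gamma_\ell=\diag(V_\ell^\tr\hat YV_\ell)$. The columns of $V_\ell$ are unit vectors, so $\|\Gamma_\ell\|\le\min\{1/2,C2^{-\ell}\}$. Thus $Q_\ell$ is defined, and
\begin{equation}\label{eq:Ql}
X^{1/2}Q_\ell X^{-1/2}=\omega_\ell V_\ell(I+\Gamma_\ell)^{-1}V_\ell^\tr(I+\hat Y)=\omega_\ell V_\ell V_\ell^\tr+O(2^{-\ell}).
\end{equation}
Hence $\|I-Q_\ell\|_X\le1+C2^{-\ell}$, and all partial products in \eqref{eq:cycle} are bounded in the $X$-norm. Since $\|\hat A^{-1}\|\le2$, the matrix $\hat B$ is bounded as well.

\emph{An almost invariant plane.} Fix $\xi\in(a,b)$ with $\phi(\xi)>0$, and put
\[
\beta=\frac{\nu\phi(\xi)}h,\qquad\chi_j=\max\Big\{0,1-\frac{|x_j-\xi|}{\sqrt h}\Big\},\qquad
\Theta^2=\beta\sum_j\chi_j^2\asymp h^{-3/2}.
\]
In the window $|x-\xi|\le2\sqrt h$, the entries of $J/\beta$ and $X/\beta$ differ from those of $T$ by $O(\sqrt h)$. Also $\nabla\chi_j=O(\sqrt h)$. A vector supported in the window, with entries $O(\sqrt h)$, has $X$-norm $O(\sqrt h\,\Theta)$.

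We have $|\nabla v_j|=|\nabla w_j|=1$, and $\nabla v_j\nabla w_j$ is periodic with mean zero. So the $X$-Gram matrix of the entrywise products $\chi\vec v$ and $\chi\vec w$ is $\Theta^2(I+O(\sqrt h))$. Let $U$ be obtained by orthonormalizing $X^{1/2}\chi\vec v$ and $X^{1/2}\chi\vec w$.

Let $\vec z$ be a combination of $\vec v$ and $\vec w$ with bounded coefficients. Then $\|\chi\vec z\|\le C\sqrt h\,\Theta$. Since $\|Y\|\le C$, we get $\|\hat AU-U\|\le C\sqrt h$.

The first two factors of the cycle have stencils of bounded width. The computation leading to \eqref{eq:block} therefore gives
\begin{equation}\label{eq:local}
\big\|(I-Q_1)(I-Q_0)\chi\vec z-\chi\,(I-G_*)\vec z\big\|_X\le C\sqrt h\,\Theta ,
\end{equation}
where $G_*$ acts on $\mathcal W$.

Finally, let $\vec y$ be in the range of $P_2$. Then $T\vec y$ is supported on the nodes $j\equiv0\pmod4$, where $\chi\vec z$ vanishes. Subtracting $\beta\vec y^\tr T\chi\vec z=0$, we find
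\[
\vec y^\tr J\chi\vec z=\vec y^\tr(I+Y)\chi\vec z+\frac\nu h\sum_j\big(D_{j+1/2}-\phi(\xi)\big)\nabla y_j\nabla(\chi z)_j .
\]
In the window, $|D_{j+1/2}-\phi(\xi)|\le C\sqrt h\,D_{j+1/2}$. Hence $|\vec y^\tr J\chi\vec z|\le C\sqrt h\,\Theta\|\vec y\|_X$. By the first expression in \eqref{eq:Ql}, $\|Q_\ell\chi\vec z\|_X\le C\sqrt h\,\Theta$ for every $\ell\ge2$.

Telescoping the product of the remaining factors and using \eqref{eq:local} gives $\|\hat B\hat AU-UG_*\|\le CL\sqrt h$. The same bound follows for $\|\hat BU-UG_*\|$. Thus Lemma~\ref{lem:stab} applies with $\eta=C\sqrt h\log N$.
\end{proof}

\section{Multidimensional generalization}\label{sec:dD}

The stall persists in higher dimension and with any fixed number of pre-smoothing steps.

\begin{theorem}
Let $A$ be the $(2d+1)$-point Dirichlet Laplacian on $N^d$ nodes, with $N+1=2^{L+1}$ and $L\ge2$. Let $B$ be the Galerkin V-cycle with multilinear interpolation, $s\ge1$ Jacobi pre-smoothing steps with damping $\omega\in(0,1)$, and no post-smoothing. There is $\delta_0=\delta_0(d,s,\omega)>0$ such that, for every $L$ and some right-hand side, the relative energy error of PCG is at least $\delta_0$ at every step.
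\end{theorem}
\begin{proof}
The space $\mathcal W^{\otimes d}$ is spanned by $2^d$ products of sines, which are eigenvectors of $A$. On them the error propagation matrix $F$ of the smoother is diagonal, with eigenvalues
\[
1-\omega+\frac{\omega}{d\sqrt2}\,(\pm1\pm\dots\pm1)\in(-1,1).
\]
Restriction maps this space onto the line through the coarse mode $\vec y=\bigotimes\sin(j\pi/2)$. The interpolant of $\vec y$ is a multiple of $\vec v^{\otimes d}$, and its restriction to the next grid is zero. The first coarse matrix is a sum of Kronecker products of symmetric tridiagonal Toeplitz matrices. So $\vec y$ is an eigenvector of it, with eigenvalue equal to the diagonal entry.

It follows that $\mathcal W^{\otimes d}$ is invariant under $BA$, and that on this space
\[
I-BA=(I-\zeta\Pi)F^s,\qquad\zeta=1-(1-\omega)^s\in(0,1),
\]
where $\Pi$ is the $A$-orthogonal projection on $\vec v^{\otimes d}$. In the $A$-normalized sine basis this matrix does not depend on $L$. Its norm is less than one, so the restriction of $BA$ has positive definite symmetric part.

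The restriction is symmetric only if $\vec v^{\otimes d}$ is an eigenvector of $F^s$. Since
\[
v_j=(1+2^{-1/2})\sin(j\pi/4)-(1-2^{-1/2})\sin(3j\pi/4),
\]
all $2^d$ coefficients of $\vec v^{\otimes d}$ are nonzero. The eigenvalues $1-\omega\pm\omega/\sqrt2$ of $F$ have different moduli, so $\vec v^{\otimes d}$ is not an eigenvector of $F^s$. Apply Theorem~\ref{th:stall} to the restriction.
\end{proof}

\section{Conclusions and future developments}

When either the matrix or the preconditioner is nonsymmetric, the tangent of the angle between search direction and residual can grow linearly in the number of steps. A nonsymmetric preconditioner then produces a stall, and a nonsymmetric matrix produces divergence. For the Jacobians of \eqref{eq:pde}, this mechanism fixes the order of the number of digits that the diffusion preconditioner can deliver. It also prevents PCG with the one-sided V-cycle from being optimal.

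Several points remain open. Our multigrid lower bounds use special right-hand sides, and we do not know whether the stall occurs for almost all of them. For plain CG on $J_N$ we have proved only the upper bound. At a front we need $\DT/h$ below a threshold that depends on the profile, so the choice $\DT=h$ of \citet{DSS} is not necessarily covered. Finally, we have treated the Jacobian only in one dimension and at sampled profiles. The extension to computed Newton iterates and to curved fronts remains to be done.

\end{document}
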